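# Monitoring Quantified Temporal Properties over Evolving Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

The anticipatory monitors of Gianola, Montali and Winkler handle quantifier-free temporal properties over a read-only database. We determine when both restrictions can be lifted. We consider finite databases with foreign keys, relations, any number of Boolean attributes, and rational attributes compared by order, with no further axioms. A class of properties is given by a schema and by guards, which say which attributes a quantifier must fix. Unrestricted quantification over tables is a special case.

Suppose that arbitrary new records may appear between instants, and that updates write values of monitored variables or constants into records within a fixed number of lookups. Then monitoring is solvable if and only if the schema is acyclic and the part of it exposed to quantifiers is a forest. Quantifier alternation and bulk updates are allowed. For the original semantics, with one model for the whole trace, we prove a second dichotomy with a strictly stronger condition. In the solvable evolving cases, permanent verdicts are defined by fixed existential queries. Yet with one guard and updatable Boolean attributes, no algorithm can compute these queries from the property.

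## 1 Introduction

When the code of an agent or a business process is out of reach, its behaviour can still be checked against a temporal specification while it runs. Such a check is most useful when it is *anticipatory*, reporting a violation as soon as no continuation can repair it. For a system that works on a database, this requires reasoning about records that have not appeared yet.

Gianola, Montali and Winkler [2026] developed such monitors for LTLf modulo theories [Geatti et al., 2022]. Their idea is to let a continuation extend the current model by an embedding. Their results have two restrictions: properties contain no quantifiers, and facts never change. They describe the first as essential to their technique, and leave the second for future work. Their own running example shows that the two are connected.

**Example 1.** Each ticket has a concert $con(t)$ and a price $price(t)$. An agent must keep a bookmark $b$ on the cheapest ticket for a concert $c$. With fixed prices, it suffices to compare each offer with the previous bookmark. If the bookmarked ticket can become more expensive, the agent may have to return to any earlier offer, and the natural specification becomes

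$$\mathsf G\,\big(con(b)=c\ \wedge\ \forall y\,(con(y)=c\to price(b)\le price(y))\big).$$

Its quantifier ranges over the tickets of one concert, although that concert may change over time.

We study two readings of such properties. In the *static* semantics of Gianola et al., one model interprets the whole trace. In the *evolving* semantics introduced here, the database is extended by an embedding and then updated at every step. For the schema of Example 1, our results give the following picture.

| Quantifiers range over | Static | Evolving |
|---|---|---|
| nothing | solvable [Gianola et al., 2026] | solvable |
| the tickets of a given concert | unsolvable | solvable |
| all tickets | unsolvable | unsolvable |

For the schemas and updates defined in Section 2, we make three contributions.

1. We classify all pairs of a schema and a set of guards under the evolving semantics (Theorem 13). The boundary is the same for every update policy, from no updates to bulk updates.
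2. We classify the same pairs under the static semantics (Theorem 14). Strictly fewer are solvable.
3. We show that every solvable evolving class has finite monitors (Theorem 12). With updatable Boolean attributes, these can be computed exactly when there are no quantifiers (Theorem 15). Quantified properties therefore need a method that does not precompute first-order verdict formulas.

**Related work.** Anticipatory monitoring with arithmetic is studied by Felli et al. [2023] and Winkler et al. [2026]. Geatti et al. [2023] give decidable fragments of satisfiability modulo a decidable theory. Decker et al. [2016] monitor modulo theories with a model that changes freely at each instant.

The closest results on updates are those of Calvanese et al. [2018]. They decide safety of relational artifact systems over tree-like signatures, with existential guards and bulk updates to a working memory. We allow arbitrary quantifier alternation and ordered attributes, require a forest only on the exposed part of the schema, and prove the converse. Decker and Thoma [2016] obtain a tree-shaped decidability boundary for a different logic, Freeze LTL with ordered attributes.

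Our positive result for the evolving semantics uses well-structured transition systems [Abdulla et al., 1996; Finkel and Schnoebelen, 2001]. It is known that insertion errors can restore decidability [Cécé et al., 1996; Demri and Lazić, 2009], and the parallel search for runs and invariants goes back to Pachl [1987]. We show that extension by embeddings acts as such an error on the visible part of the database, and also lets the monitor forget the rest. The databases themselves need not be well-quasi-ordered.

## 2 Preliminaries

**Schemas and databases.** A *schema* $\Sigma$ has finitely many sorts, each a *table* or a *numeric sort*. It has finitely many *columns*, which are unary function symbols whose source is a table, and finitely many relation symbols of arity at least two over tables. Every property may also use finitely many constants and *flags*, that is, unary predicates on tables. Numeric constants are rational numerals.

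A *database* is a finite structure whose numeric sorts are ordered subsets of $\mathbb Q$. Since $\mathbb Q$ is dense and unbounded, we may treat these as abstract finite linear orders in which the numerals are correctly ordered. We write $M\subseteq N$ if $M$ is a substructure of $N$.

If two databases intersect in a common substructure, their *amalgam* is their union, with no additional facts and with each numeric order extended to a linear order. As columns are unary, the amalgam is a database containing both as substructures.

A *path* is a composable sequence of columns. The path $pq$ follows $p$ and then $q$, and $p(a)$ is the element reached from $a$ along $p$.

**Definition 2.** A *guard* is a pair $(s,K)$, where $s$ is a table and $K$ is a finite prefix-free set of nonempty paths from $s$. A path from $s$ is *open* for this guard if none of its prefixes, including itself, is in $K$. Given a finite set $\mathcal G$ of guards, a sort is *exposed* if an open path of some guard ends in it. An element is exposed if its sort is.

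The empty path is open, so the table of every guard is exposed.

**Syntax.** Let $V$ be a finite set of data variables. Terms are built by columns from constants, bound variables, variables $x\in V$ and their previous values $\lhd x$. Atoms use equality, order, relations and flags. The *$\mathcal G$-formulas* are generated from atoms by Boolean connectives and by quantifications

$$\exists y{:}s\ \Big(\bigwedge_{p\in K}p(y)=t_p\ \wedge\ \varphi\Big),\qquad (s,K)\in\mathcal G .$$

The terms $t_p$ must not contain $y$, but may contain other bound variables. The guard $(s,\emptyset)$ gives unrestricted quantification over $s$. A *$\mathcal G$-property* is an LTLf formula whose propositions are $\mathcal G$-formulas with free variables among the $x$ and $\lhd x$. Atoms containing $\lhd$ are false at the first instant.

**Static semantics.** A trace is a database $M$ with a nonempty sequence of assignments $V\to M$. An extension replaces $M$ by some $N\supseteq M$ and appends at least one assignment. All instants of the extension, including the old ones, are evaluated in $N$. This is the definition of Gianola et al., restricted to finite databases.

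**Evolving semantics.** For a set $X$ of elements of $N$, let $X^+$ consist of

- the elements of $X$ and the values of their columns;
- for each $(s,K)\in\mathcal G$, all $r$ of sort $s$ with $p(r)\in X$ for every $p\in K$.

Call $X$ *closed* if it contains the constants and $X^+=X$. For assignments $\alpha,\beta$, let $\mathrm{view}_0(N,\alpha,\beta)$ consist of their values and the constants, and put $\mathrm{view}_{k+1}=(\mathrm{view}_k)^+$. The union of these sets is a closed substructure $\mathrm{view}(N,\alpha,\beta)$. We use the same notation with one assignment.

**Definition 3.** An *update policy* consists of a radius $\rho\in\mathbb N$ and a choice of writable columns, relations and flags. An *update of $N$ around $\alpha,\beta$* changes any number of entries of writable symbols, subject to two conditions:

1. the arguments of each changed entry lie in $\mathrm{view}_\rho(N,\alpha,\beta)$;
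2. each new column value lies in $\mathrm{view}_0(N,\alpha,\beta)$.

A *configuration* is a pair $(M,\alpha)$. A *step* from it chooses $N\supseteq M$, an assignment $\beta$ in $N$, and an update $M'$ of $N$ around $\alpha,\beta$. It leads to $(M',\beta)$.

An evolving trace is a configuration followed by finitely many steps, and an extension appends steps. At the instant reached by a step, $x$ and $\lhd x$ denote $\beta(x)$ and $\alpha(x)$, and symbols are read in $M'$. Any occurrence of a column, relation or flag, also in a guard, may be marked with $\lhd$ and is then read in $N$.

A property can thus prescribe the update. For instance, it can demand that all tickets of concert $c$ priced above $x$ are repriced to $x$. Deletion can be represented by a flag.

**Monitoring.** Following Bauer et al. [2010] and Gianola et al., the monitoring state of $\psi$ after a trace $\tau$ is *permanent* if all extensions give $\psi$ the same truth value as $\tau$, and *current* otherwise. This yields the states PS and CS if $\tau\models\psi$, and PV and CV if not.

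We call a class *solvable* if one algorithm computes the state from the property and the trace. We call it *unsolvable* if it contains a single property for which no algorithm computes the state from the trace.

The *letter* of an instant lists the truth values of the propositions of $\psi$. There is a computable deterministic automaton $\mathcal D_\psi$, with transition function $\delta$, that accepts the letter sequence of $\tau$ exactly when $\tau\models\psi$ [De Giacomo and Vardi, 2013]. We write $C\xrightarrow{a}C'$ for a step with letter $a$.

**Definition 4.** We consider three conditions on $(\Sigma,\mathcal G)$.

- **(A)** The graph of sorts and columns is acyclic.
- **(F)** Each exposed table has at most one column with an exposed target. Each relation has at most one argument position of exposed sort.
- **(S)** No numeric sort is exposed. An exposed table that has a column with an exposed target has no other column. No relation has an argument of exposed sort.

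Flags are unrestricted in all three, and (S) implies (F).

**Example 5.** In Example 1, the guard $(\mathit{Ticket},\{con\})$ exposes tickets and prices, but not concerts. So (F) holds and (S) fails. The guard $(\mathit{Ticket},\emptyset)$ also exposes concerts, and then (F) fails too.

## 3 Views of the Database

Sections 3 and 4 concern the evolving semantics, with a fixed property and update policy. The lemmas of this section are proved in Appendix A.

The *view of* a configuration $(M,\alpha)$ is $(\mathrm{view}(M,\alpha),\alpha)$. A configuration is called a *view* if it equals its own view. We write $(B,\alpha)\preceq(M,\beta)$ if some embedding $e:B\to M$ satisfies $e\circ\alpha=\beta$.

By induction on $k$, such an embedding maps $\mathrm{view}_k(B,\alpha)$ into $\mathrm{view}_k(M,\beta)$. Hence a view embeds into a configuration if and only if it embeds into the view of that configuration.

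**Lemma 6.** Consider a step from $(M,\alpha)$ to $(M',\beta)$ through $N$, and let $W=\mathrm{view}(N,\alpha,\beta)$. Then $W$ is also closed in $M'$. The letter of the step and the view of $(M',\beta)$ are unchanged if $N$ and $M'$ are restricted to $W$.

The next lemma has two consequences. Records outside the view do not affect which futures are possible, even though they may become visible again. Moreover, a smaller view has at least the futures of a larger one.

**Lemma 7.** Suppose that the view of $C_1$ embeds into $C_2$. For every step $C_2\xrightarrow{a}C_2'$ there is a step $C_1\xrightarrow{a}C_1'$ such that $C_1'$ and $C_2'$ have isomorphic views.

These two lemmas hold for every schema. Conditions (A) and (F) serve to represent views by trees of bounded height.

**Lemma 8.** Assume (A) and (F).

1. The views are well-quasi-ordered by $\preceq$.
2. Given a view $B$, a letter $a$ and views $B_1,\dots,B_m$, it is decidable whether there is a step $B\xrightarrow{a}C$ with $B_i\not\preceq C$ for all $i$.

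## 4 Monitoring Technique

Let $T$ be a set of states of $\mathcal D_\psi$. A pair $(q,C)$ of a state and a configuration is *$T$-dead* if no sequence of zero or more steps from $C$ drives the automaton from $q$ into $T$. Let $T(q)$ be the set of states whose acceptance status differs from that of $q$. A trace ending in $(q,C)$ has a permanent verdict exactly when $(q,C)$ is $T(q)$-dead.

**Definition 9.** Let $\mathcal B$ be a finite set of pairs $(q,B)$, where $B$ is a view. It *covers* $(q,C)$ if $B\preceq C$ for some $(q,B)\in\mathcal B$. It is a *$T$-certificate* if, for every $(q,B)\in\mathcal B$,

- $q\notin T$, and
- $\mathcal B$ covers $(\delta(q,a),C)$ whenever $B\xrightarrow{a}C$.

Under (A) and (F), being a certificate is decidable by Lemma 8(2). We obtain the following procedure.

```
procedure MONITOR(ψ, τ)
  q ← state of D_ψ after τ;  C ← last configuration of τ
  run two searches in parallel:
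    (a) enumerate finite step sequences from C, up to isomorphism;
        if one drives D_ψ from q into T(q),
           return CS if q is accepting, else CV
    (b) enumerate finite sets B of pairs (state, view);
        if B is a T(q)-certificate covering (q, C),
           return PS if q is accepting, else PV
```

**Correctness.** Certificates are sound and complete for deadness.

**Lemma 10.** Every pair covered by a $T$-certificate is $T$-dead. Under (A) and (F), some $T$-certificate covers all $T$-dead pairs.

*Proof.* Let $(q,B)$ belong to a certificate, let $B\preceq C$, and let $C\xrightarrow{a}C'$. Lemma 7 gives a step $B\xrightarrow{a}C''$ where $C''$ and $C'$ have isomorphic views. The certificate covers $(\delta(q,a),C'')$. Being covered depends only on the view, so it also covers $(\delta(q,a),C')$. The covered pairs are therefore closed under steps, and they avoid $T$.

For the second claim, iterating Lemma 7 shows that a configuration and its view produce the same letter sequences. By Lemma 8(1), for each $q$ we can choose finitely many views that are dead with $q$, such that every view dead with $q$ lies above one of them. The resulting set covers all dead pairs. It is a certificate because successors of dead pairs are dead. ∎

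**Theorem 11.** Under (A) and (F), MONITOR terminates and returns the monitoring state in the evolving semantics.

*Proof.* Search (a) succeeds exactly when $(q,C)$ is not $T(q)$-dead. By Lemma 10, search (b) succeeds exactly when it is. ∎

**Theorem 12.** Assume (A) and (F). For each state $q$ of $\mathcal D_\psi$ there is an existential first-order formula $\mathrm{Perm}_q$ with the following property. An evolving trace that ends in state $q$ and configuration $(M,\alpha)$ has a permanent verdict if and only if $M,\alpha\models\mathrm{Perm}_q$.

*Proof.* Take a $T(q)$-certificate that covers all $T(q)$-dead pairs. For each of its members $(q,B)$, the condition $B\preceq(M,\alpha)$ is expressed by existentially quantifying the diagram of $B$. Take the disjunction. ∎

The negations of these formulas play the role of ExtSat and ExtViol in Gianola et al. Together with $\mathcal D_\psi$, they form a finite monitor that evaluates a fixed number of database queries per instant.

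## 5 Solvability Criteria

Fix a schema $\Sigma$ and a finite set $\mathcal G$ of guards. Recall that properties may use additional flags.

**I. Evolving databases.**

**Theorem 13.** For every update policy, monitoring of $\mathcal G$-properties in the evolving semantics is solvable if (A) and (F) hold, and unsolvable otherwise.

The positive half is Theorem 11, whose procedure is uniform in the schema, the guards and the policy. The negative half is proved in Appendix C, with a property that forbids all updates. Thus the updates of Definition 3 never move the boundary. For $\mathcal G=\emptyset$, the theorem extends criteria I and II of Gianola et al. to updatable databases.

**II. Static databases.**

**Theorem 14.** Monitoring of $\mathcal G$-properties in the static semantics is solvable if (A) and (S) hold, and unsolvable otherwise.

*Proof (idea).* A universal statement in the static semantics also constrains all records added later. If (S) fails, this lets a property store exact counters as sizes of definable sets. If (S) holds, formulas can only count children in an unordered forest up to a threshold, and continuations can be shortened by amalgamation. The full proofs are in Appendices B and C. ∎

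**III. Precomputing monitors.** Theorem 12 only asserts that the formulas $\mathrm{Perm}_q$ exist. With quantifiers, this cannot in general be improved.

**Theorem 15.** Assume (A) and (F), and consider the evolving semantics.

1. If $\mathcal G=\emptyset$, quantifier-free formulas $\mathrm{Perm}_q$ can be computed from the property and the policy.
2. Let $\mathcal G\ne\emptyset$, with radius $0$ and only flags writable. Then no algorithm computes from $\psi$ first-order formulas $\mathrm{Perm}_q$ that define the permanent verdicts. Moreover, monitoring is Ackermann-hard when $\psi$ is part of the input.

*Proof.* In (1), views are generated by the variables and constants. By (A) there are finitely many up to isomorphism, and each has a quantifier-free description. The two searches of MONITOR decide which are dead. Part (2) is proved in Appendix C. ∎

## 6 Conclusions

For database schemas with flags and order comparisons, we have found the exact boundary of anticipatory monitoring with quantifiers, in both the static and the evolving semantics. Only the exposed part of the schema has to be a forest. The evolving result therefore covers the ticket example with changing prices.

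It matters that new records may arrive with arbitrary attributes. If they had to arrive with all flags off, the flag counters of Appendix C.4 would be exact, and one guard with writable flags would make monitoring unsolvable. Our classification does not cover integer attributes, richer arithmetic, or integrity axioms. The precise complexity of the solvable classes also remains open.

## A Monitoring Approach

**Proof of Lemma 6.** The set $W$ is closed under the columns of $N$. It is closed under those of $M'$ because written values lie in $W$. Outside $W$, old and new columns agree.

Follow a path from any element, reading each column in either $N$ or $M'$. Until it first enters $W$, it agrees with the path read entirely in $N$. From then on, both paths stay in $W$. So one ends in $W$ exactly when the other does.

Consequently, a record that satisfies a guard with key values in $W$, under any reading of the columns, belongs to $W$. In particular $W$ is closed in $M'$, so the view of $(M',\beta)$ can be computed inside $W$. All terms over $W$ and all witnesses of guarded quantifiers lie in $W$. Induction on formulas shows that the letter is unchanged. ∎

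**Proof of Lemma 7.** Write $C_i=(M_i,\alpha_i)$ and $B=\mathrm{view}(M_1,\alpha_1)$. Let the given step use $N_2\supseteq M_2$ and the assignment $\beta$, and put $W=\mathrm{view}(N_2,\alpha_2,\beta)$. The embedding maps $B$ into $W$. Rename elements so that $M_1\cap W=B$ and $\alpha_1=\alpha_2$. Let $N_1$ be the amalgam of $M_1$ and $W$.

We claim that $W$ is closed in $N_1$. It is a substructure. Suppose that $r\in M_1$ satisfies a guard with all key values in $W$. These values lie in $M_1\cap W=B$. Since $B$ is closed in $M_1$, we get $r\in B\subseteq W$.

As $W$ is closed in both $N_1$ and $N_2$, the sets $\mathrm{view}_k(\cdot,\alpha_1,\beta)$ are the same in both, for all $k$. The changes made by the given update therefore also form an update of $N_1$. This defines a step from $C_1$ that agrees with the given step on $W$. Lemma 6 finishes the proof. ∎

**Proof of Lemma 8.** *Views have boundedly many unexposed elements.* Let $G$ be the substructure of $N$ generated by $\alpha$, $\beta$ and the constants. By (A), $|G|\le c$ for a computable $c$. Let $Y$ be the set of all $r$ such that every unexposed element of the form $q(r)$, with $q$ a possibly empty path, lies in $G$.

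The set $Y$ contains $G$ and is closed under columns. Suppose that $r$ satisfies a guard with key values in $Y$. Every path from $r$ is either open, and ends in an exposed sort, or passes through a key value. Hence $r\in Y$. So $Y$ is closed, and $\mathrm{view}(N,\alpha,\beta)$ has at most $c$ unexposed elements.

*Tree encoding.* Consider any database with assignments whose unexposed elements are $d_1,\dots,d_k$, where $k\le c$. We form a tree from its exposed elements and an extra root. By (F), an exposed element has at most one column with an exposed target. Its parent is the value of that column if there is one, and the root otherwise. By (A) the height is bounded. Siblings are ordered so that, within each numeric sort, the sibling order is the numeric order.

The label of the root records the sorts of the $d_i$, all columns, facts and comparisons among them, and the variables and constants that denote them. The label of an exposed element $r$ records

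- its sort, its flags, and the variables and constants that denote it;
- the values of its columns with unexposed targets;
- the pairs $(f,i)$ with $f(d_i)=r$;
- the relation facts in which it occurs.

By (F), all other arguments of these facts are among the $d_i$. So there are finitely many labels, and the tree determines the database.

*(1)* An injective map between such trees that preserves the root, labels, parents and sibling order induces an embedding of configurations. Higman's lemma [1952] states that finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding. By induction on the height, trees of bounded height over a finite alphabet are well-quasi-ordered by these maps.

*(2)* Suppose the required step exists, through $N$. The substructure $\mathrm{view}(N,\alpha,\beta)$ contains $B$, because $B$ is a view. By Lemma 6 we may replace $N$ by it. So we must decide whether there are $N,\alpha,\beta,M'$, with at most $c$ unexposed elements, such that

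- $B\preceq(N,\alpha)$;
- $M'$ is an update of $N$ around $\alpha,\beta$, and the letter is $a$;
- $B_i\not\preceq(M',\beta)$ for all $i$.

These conditions are first-order, since $\mathrm{view}_\rho$ is first-order definable for each $\rho$.

Every new column value is named by a variable or a constant. So $M'$ is described by finitely many additional labels on the tree of $N$. They give the new facts and flags, and say for each column whether it is kept or which name it receives. Both databases are first-order interpretable in this tree, and well-formedness of the labelling is first-order. The question thus reduces to first-order satisfiability over finite labelled sibling-ordered trees, which is decidable [Thatcher and Wright, 1968]. ∎

## B Decidability in the Static Semantics

Assume (A) and (S). An exposed table either has exactly one column, whose target is an exposed table, or has only unexposed targets. In the first case we call the column value the *parent*. In the second case we call the table a *root table*.

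For each root table $s$ and each tuple $\bar a$ of possible values for its columns, we introduce a *virtual node* $[s,\bar a]$. It is the parent of the $s$-records with these values. The *nodes* of a database are its exposed elements and the virtual nodes over its tuples. They form a forest of bounded height.

Fix $\psi$. Choose $n$ larger than the size of every substructure generated by the constants and one element for each current, previous and bound variable of $\psi$. Define the *type* of a node bottom-up. It consists of its sort, its flags, and the number of its children of each type, truncated at $n$. There are finitely many types.

**Lemma 16.** Let $\bar a$ in $N$ and $\bar a'$ in $N'$ assign values to variables of $\psi$. Suppose that $\bar a\mapsto\bar a'$ extends to an isomorphism $G\to G'$ of the generated substructures that preserves the types of all their nodes, computed in $N$ and $N'$. Then $\bar a$ and $\bar a'$ satisfy the same $\mathcal G$-subformulas of $\psi$.

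*Proof.* We use induction on formulas. By symmetry, it suffices to extend the isomorphism to a witness $b\notin G$ of a guard $(s,K)$ with key values in $G$.

Consider the chain of parent columns from $s$ to a root table. If a prefix of this chain lies in $K$, an ancestor of $b$ lies in $G$. Otherwise the chain is open. Each of its extensions by a column of the root table ends in an unexposed sort, and so must lie in $K$. Then the virtual ancestor of $b$ is a node of $G$.

Let $u$ be the lowest ancestor of $b$ that is a node of $G$, and let $b_1,\dots,b_j=b$ be the branch below it. Suppose $u$ has $k$ children in $G$ with the type of $b_1$. Then $k<n$, and $u$ has at least $k+1$ such children in $N$. So the image of $u$ has a child $b_1'\notin G'$ of this type. Equality of types lets us continue downwards to $b_2',\dots,b_j'$. These lie outside $G'$, which is closed under columns.

By (S), the new elements occur in no relation and generate no further elements. They are exposed, so they give rise to no new virtual nodes. The extended map is as required. ∎

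The same proof applies at the first instant, after atoms containing $\lhd$ are replaced by false.

Call $A\subseteq N$ *faithful* if, for each node of $A$ and each type, $A$ contains either all its children of that type in $N$ or at least $n$ of them. By induction from the leaves, nodes then have the same types in $A$ and $N$.

Every set $X\subseteq N$ lies in a faithful substructure whose size is computably bounded in $|X|$. To obtain it, take the generated substructure and add, top-down, up to $n$ children of each type to each node. This preserves closure under columns and creates no new virtual nodes.

**Proof of the positive half of Theorem 14.** Let $\tau=(M,\bar\alpha)$ and let $T$ be a set of states of $\mathcal D_\psi$. It suffices to decide whether some extension ends in $T$. Let $(N,\bar\alpha\beta_1\cdots\beta_m)$ be such an extension with $m\ge1$ minimal. For each $i$, choose a faithful $A_i\subseteq N$ of bounded size that contains the values of $\beta_i$.

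If $m$ exceeds a computable bound, there are $1\le i<j\le m$ with the same automaton state and with $(A_i,\beta_i)\cong(A_j,\beta_j)$. Take a copy $N'$ of $N$, with assignments $\beta'_k$, whose copy of $A_j$ is identified with $A_i$ along this isomorphism, and with $N\cap N'=A_i$. Let $P$ be the amalgam of $N$ and $N'$.

All nodes of $N$ and $N'$ keep their types in $P$, by induction from the leaves. A node that does not belong to $A_i$ gains no children. For a node of $A_i$ and a given type, either $A_i$ already contains $n$ such children, or by faithfulness neither side has any outside $A_i$.

By Lemma 16, the trace $(P,\bar\alpha\beta_1\cdots\beta_i\beta'_{j+1}\cdots\beta'_m)$ has the original letter sequence with a loop of the automaton removed. It extends $\tau$ and ends in $T$, which contradicts minimality.

So $m$ is computably bounded. By Lemma 16 again, we may replace $N$ by a faithful substructure of computably bounded size that contains $M$ and all values of the $\beta_i$. A finite search now decides the question. ∎

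## C Undecidability

Fix a counter machine $\mathcal U$, with increments, decrements and zero tests, for which halting on input $n$ is undecidable [Minsky, 1967]. In C.1–C.3 we implement exact counters by programs whose steps are $\mathcal G$-formulas. Finite control is encoded by equalities between variables. *Parameters* are variables that the program keeps constant.

In each case, one fixed property says that the trace is a run that loads an input, simulates $\mathcal U$ and halts. From $n$ we compute a trace $\tau_n$ that fixes the input $n$ and has not halted. Its monitoring state is CV if $\mathcal U$ halts on $n$, and PV otherwise.

In the evolving semantics, the property also forbids updates. This is expressible for every policy, because universal quantification over $\mathrm{view}_\rho$ is expressible by induction on $\rho$. For $\rho=0$ it is a finite conjunction. For $\rho+1$, quantify over tuples from $\mathrm{view}_\rho$ and then apply a column or a guard, read before the update. The property states that old and new entries agree on these elements.

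### C.1 Failure of (A)

This case is classical [Luckham et al., 1970]. We include it to account for finite databases and their extensions.

Let $p$ be a simple cycle of columns. A counter with value $k$ is stored in variables $o$ and $x=p^k(o)$, with the invariant that $o,p(o),\dots,p^k(o)$ are distinct.

- The zero test is $x=o$.
- To increment, walk from $o$ to $x$, check that no visited element equals $p(x)$, and move $x$ to $p(x)$.
- To decrement a nonzero counter, walk from $o$ to the first $y$ with $p(y)=x$, and move $x$ to $y$.

These operations are correct in every database. The program guesses $o$ in its first step. It loads the input by walking from a parameter $u$ until it first reaches a parameter $v$, incrementing once per move.

Let $Z_m$ interpret every table as $\mathbb Z/m\mathbb Z$. One column of $p$ adds $1$, the other table-valued columns are identities, and numeric columns are constant. The trace $\tau_n$ has one instant over $Z_{n+2}$, with $u=0$ and $v=n$. Every satisfying extension simulates a halting run on $n$. Conversely, a halting run is realised by adding a copy of a large enough $Z_m$ with disjoint tables, and guessing $o$ there. This works in both semantics.

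### C.2 Failure of (S) in the static semantics

From now on assume (A). We first describe constructions shared with C.3.

**Creating records.** Let $L$ be a prefix-free set of nonempty paths from a sort $s$, with a prescribed existing element $a_p$ for each $p\in L$. A *creation step* adds a new element $[q]$ for every path $q$ from $s$ with no prefix in $L$. It sets $f([q])=a_{qf}$ if $qf\in L$, and $f([q])=[qf]$ otherwise. New numbers are placed above all old ones. By (A) the step is finite, and $p([\varepsilon])=a_p$ for all $p\in L$.

**Pools.** For an exposed sort, choose a guard $(s,K)$ and an open path $\pi$ that ends in it. With a fresh flag $P$ and parameters $k_p$, define the *pool*

$$U=\{\pi(r)\ :\ P(r)\text{ and }p(r)=k_p\text{ for all }p\in K\}.$$

Quantification over $U$ is expressible by the guard, and membership in $U$ is existential. To *create a member* of $U$, perform a creation step with $L=K$ and $a_p=k_p$, set $P$ on $[\varepsilon]$, and take $[\pi]$.

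**Links.** A *link* is a formula $E(u,v)$ of one of two kinds.

1. For a relation $R$ and two of its argument positions, $E$ is the atom with $u,v$ in these positions and parameters elsewhere.
2. For an exposed table with distinct columns $f,g$, choose a guard $(s,K)$ and an open path $\pi$ to this table, and let

$$E(u,v)=\exists y{:}s\ \Big(\bigwedge_{p\in K}p(y)=t_p\ \wedge\ (\pi f)(y)=u\ \wedge\ (\pi g)(y)=v\Big).$$

Here $t_p=q(u)$ if $p=\pi fq$, $t_p=q(v)$ if $p=\pi gq$, and $t_p$ is a parameter for the remaining $p\in K$.

To *join* $u$ and $v$ in case 1, add the fact when the later of the two is created. In case 2, perform a creation step that prescribes $u$ at $\pi f$, $v$ at $\pi g$, and the parameters at the remaining paths of $K$. This set of paths is prefix-free because $\pi$ is open.

We start from a database with no flags set and no relation facts, containing values for the parameters and the control variables. We then create *vertices* and join some pairs of them. Each vertex has its own creation step, in which only parameters are prescribed. In the resulting databases,

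$$\text{for distinct vertices }u,v:\quad E(u,v)\iff u,v\text{ were joined.}\tag{$*$}$$

Only the forward direction in case 2 needs an argument. A witness yields an element $z$ with $f(z)=u$ and $g(z)=v$. This $z$ is not in the initial database. It was not created together with a vertex, since $u$ and $v$ would then both come from that step. So it comes from a joining step, and $u,v$ are the two vertices prescribed there.

**The reduction.** If (S) fails, we have a pool $U$ and a formula $E(u,b)$ with $u$ of the pool's sort. If a numeric sort is exposed, take $u<b$. Otherwise the violation supplies a link whose first argument has an exposed sort.

A counter is a variable $b$, and its value is the size of

$$X_b=\{u\in U:E(u,b)\}.$$

The zero test says $X_b=\emptyset$, which is also required initially. An increment says $X_b=X_{\lhd b}\cup\{z\}$ for some $z\in U\setminus X_{\lhd b}$, and a decrement is symmetric. These are $\mathcal G$-formulas. Since one database interprets all instants, the counters are exact.

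The program loads its input by any number of increments, and then starts $\mathcal U$. We build databases $H_0\subseteq H_1\subseteq\cdots$, creating a pool member $u_i$ and choosing an element $b_i$ at stage $i$. In the numeric case put $b_i=u_i$. Otherwise create $b_i$ as a further vertex, with $L=\emptyset$, and join $u_j$ to it for all $j<i$. By the order of creation, or by $(*)$, we have $X_{b_i}=\{u_0,\dots,u_{i-1}\}$ in every $H_m$ with $m\ge i$.

Let $\tau_n$ perform $n$ increments over $H_n$ and start $\mathcal U$. Embeddings preserve the control states of $\tau_n$, so every satisfying extension simulates a halting run on $n$. Conversely, such a run is realised in a large enough $H_m$. With C.1, this proves the negative half of Theorem 14. ∎

### C.3 Failure of (F) in the evolving semantics

The sets $X_b$ may now grow between instants, so a different encoding is needed. A violation of (F) gives a link $E$ both of whose arguments have exposed sorts. Take pools $U_0,U_1$ for these sorts, with distinct flags. Call $u\in U_0$ and $v\in U_1$ *adjacent* if $E(u,v)$. Membership and adjacency are existential, and updates are forbidden, so both persist once they hold.

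A counter with value $k$ is represented by a sequence $u_0,\dots,u_{k+1}$ such that

- $u_i\in U_{i\bmod 2}$, and consecutive elements are adjacent;
- $u_{i+2}\neq u_i$, and $u_i\ne u_0$ for even $i>0$.

The program stores only $u_0$, $u_k$, $u_{k+1}$ and the parity of $k$. It starts with any adjacent pair.

- The zero test checks that $k$ is even and $u_k=u_0$.
- An increment guesses $u_{k+2}$ and checks the conditions above for it.
- A decrement, for $k>0$, guesses $w$ and checks that every member of $U_{(k+1)\bmod 2}$ adjacent to $u_k$ equals $u_{k+1}$ or $w$. It then stores $(w,u_k)$.

At a decrement, $u_{k-1}$ is still in its pool, is still adjacent to $u_k$, and differs from $u_{k+1}$. Hence $w=u_{k-1}$. New records can block a decrement, but they cannot make it return a wrong value.

Let $H_m$ be obtained by creating pool members $u_0,\dots,u_{m+1}$ alternately and joining consecutive ones. By $(*)$, all operations on values up to $m$ succeed in $H_m$. Let $\tau_n$ perform $n$ increments over $H_n$ and start $\mathcal U$. It has a satisfying extension exactly when $\mathcal U$ halts on $n$. With C.1, this proves the negative half of Theorem 13. ∎

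### C.4 Proof of Theorem 15(2)

A *lossy counter machine* starts with zero counters, and after each instruction its counters may decrease arbitrarily. It is undecidable whether such a machine has finitely many reachable configurations [Mayr, 2003]. Reachability of a given configuration is Ackermann-hard [Schnoebelen, 2010].

Given such a machine $L$, fix a guard and parameters for its keys. Call the set of matching records the *bucket*. Counter $j$ is the number of bucket records with flag $P_j$. The property $\psi_L$ requires every step to execute an instruction of $L$ backwards, from its target state to its source state.

- An increment is undone by clearing $P_j$ on one flagged bucket record.
- A decrement is undone by setting $P_j$ on one bucket record without that flag.
- A zero test checks that no bucket record has $P_j$.

The affected record is held in a variable, and nothing else changes. At the last instant, $\psi_L$ requires the initial control state and zero counters.

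The extension at the start of a step can only raise counters, and read backwards it is a loss. Conversely, any loss is realised by adding flagged *twins* of a bucket record, that is, new records with the same column values. Unflagged twins supply the records needed to undo decrements.

Let $D(\ell,\bar n)$ be the one-instant trace with control state $\ell$ whose database has a fixed unflagged part, containing a bucket record and the values of all variables, together with $n_j$ twins flagged $P_j$ for each $j$. We have shown that

$$(\ell,\bar n)\text{ is reachable in }L\iff\text{the state of }\psi_L\text{ after }D(\ell,\bar n)\text{ is not PV}.$$

This gives Ackermann-hardness.

Suppose that first-order formulas $\mathrm{Perm}_q$ could be computed from $\psi_L$. Combining them with the first transition of the automaton gives a first-order formula $\chi$ that defines PV on one-instant traces. Let $k\ge1$ bound its quantifier rank. Twins with the same flag are interchangeable, so the truth of $\chi$ on $D(\ell,\bar n)$ is unchanged when each $n_j$ is replaced by $\min(n_j,k)$.

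Hence $L$ has infinitely many reachable configurations exactly when $\chi$ fails on some $D(\ell,\bar n)$ with $\max_j n_j=k$. This is a finite check, contradicting Mayr's theorem. ∎
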